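# The Scan Complexity of Coreset-Based Task Selection for Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset-based task selection inspects every task once, at the initial policy, and then trains on a few of them. We ask how many such *scans* of the pool are needed to reach gradient norm $\epsilon$ for an average of smooth non-concave rewards, which approximates the MAML objective at small inner step-size. Let $\xi$ bound the differences between task gradients. If the pool has at most $k$ distinct tasks, then $k-1$ scans suffice with coresets of size $k$. For large pools in high dimension, with a sufficiently large initial reward gap, no randomized method with coresets of size $L$ can use fewer once $\epsilon\lesssim \xi/(kL)$. In the same setting, methods with polynomially many queries need $\widetilde\Omega(k)$ scans for all $k\le L\lesssim \xi^2/(k\epsilon^2)$. This threshold is sharp up to logarithms, since $\widetilde{\mathcal O}(1+(\xi/\epsilon)\sqrt{k/L})$ scans suffice when $L$ exceeds a constant multiple of $k$. If the pool is only within average gradient distance $\epsilon$ of $k$ tasks, randomized re-selection reaches gradient norm $\mathcal O(\epsilon)$ with $\mathcal O(k)$ tasks and $\widetilde{\mathcal O}(k)$ scans. Deterministic methods can need $\Omega(\xi/\epsilon)$ scans even for $k=1$.

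## 1 Introduction

Model-agnostic meta-reinforcement learning (MAML-RL) trains one policy initialization on a pool of $M$ tasks (Finn et al., 2017). When many tasks are alike, visiting all of them at every iteration is wasteful. Zhan, Toso and Anderson (2025) therefore estimate all task gradients at the initial parameter, select a weighted coreset of $L$ tasks, and train on that coreset alone. Their sample complexity reduction comes from replacing one pass over the pool per iteration by a single pass in total.

The similarity that this approach needs is global: a representative must have nearly the right gradient wherever training goes. A scan, however, is local, and tasks that agree at the initial parameter may separate later. We therefore ask the following question. *If a small accurate coreset exists, how many scans does it take to exploit it, and can a larger coreset take the place of scans?*

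**Contributions:** We work with smooth tasks of bounded heterogeneity $\xi$, in the small inner step-size regime of Zhan et al.

- **Lower bounds:** On pools with $k$ distinct tasks, $k-1$ scans are necessary when $\epsilon\lesssim\xi/(kL)$. For $L\ge k$, methods making $N$ queries need on the order of $\min\{k/\log N,\ \xi^2/(L\epsilon^2)\}$ scans. Deterministic methods need on the order of $\xi/\epsilon$ scans even when almost all tasks are identical (Theorem 1). These bounds require the pool, the dimension and the reward gap to be large enough.

- **Algorithmic:** With exact gradients, $k-1$ scans suffice for $k$ distinct tasks. If the best $k$-coreset has bias at most $\epsilon$, then $13k$ tasks and $\widetilde{\mathcal O}(k)$ scans give gradient norm $15\epsilon$ with probability $2/3$, whatever the dimension and the pool size (Theorem 2).

- **Threshold:** For pools with $k$ distinct tasks and polynomially many queries, a larger coreset starts to save scans at $L\approx\xi^2/(k\epsilon^2)$, up to logarithms (Theorem 3 and Corollary 2).

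**Related Work:** Gradient-space facility location was introduced by Mirzasoleiman et al. (2020). Killamsetty et al. (2021) and Yang et al. (2023) re-select during training, and Liu and Han (2026) measure the cost of selection empirically. Hanneke et al. (2025) and Inane et al. (2026) prove limits on the quality of a selected training set. We know of no earlier lower bound on the number of re-selections for a redundant pool.

Oracle lower bounds for stationary points count individual queries (Carmon et al., 2020; Arjevani et al., 2023). They do not address our setting, where training queries are almost free and an exact coreset fits within the budget. Our construction builds on their chains. Its gate, squashing map and weakly biased sign vectors follow the "dense weak hiding" instance presented by Zhou (2026, Appendix D), who builds on work of Peng et al. We give each link of the chain to a separate hidden group of tasks, which keeps the number of distinct tasks small.

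Our algorithms use adaptive sampling (Aggarwal et al., 2009), the girth argument for spanners (Althöfer et al., 1993), multiplicative weights with mixing (Littlestone and Warmuth, 1994; Herbster and Warmuth, 1998), and cost-proportional opening of facilities (Meyerson, 2001).

## 2 Preliminaries

### 2.1 Model-Agnostic Meta-Reinforcement Learning

The pool consists of rewards $J_1,\dots,J_M:\mathbb R^d\to\mathbb R$, with average $J=\frac1M\sum_jJ_j$ and initial parameter $\theta_0$. Any such function is the reward of a one-step task in which the policy plays the action $\theta$. We seek $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$. Zhan et al. measure the squared norm, so their $\epsilon$ corresponds to our $\epsilon^2$.

**Definition 1** (Best coreset bias). Let $\xi_{i,j}=\sup_\theta\|\nabla J_i(\theta)-\nabla J_j(\theta)\|$ and
$$B_k=\min_{1\le|\mathcal S|\le k}\ \frac1M\sum_{j=1}^M\min_{i\in\mathcal S}\xi_{i,j}.$$

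**Assumption 1** (Smoothness). Each $\nabla J_j$ is $\psi$-Lipschitz.

**Assumption 2** (Bounded heterogeneity and gap). For all $i,j,\theta$, we have $\xi_{i,j}\le\xi$, $|J_i(\theta)-J_j(\theta)|\le\Delta$ and $J_j(\theta)\le J_j(\theta_0)+\Delta$.

Throughout, $0<\epsilon\le\xi$. The letters $c,C$ denote positive universal constants that may change between statements.

The MAML objective is $\frac1M\sum_jJ_j(\theta+\eta_{\rm inn}\nabla J_j(\theta))$. For twice differentiable tasks with $\|\nabla J_j\|\le\phi$, the chain rule shows that its gradient is within $2\eta_{\rm inn}\psi\phi$ of $\nabla J$. Our results therefore transfer to it, with $\epsilon$ changed by a constant factor, when $\eta_{\rm inn}\le\epsilon/(4\psi\phi)$. For small $\epsilon$, this includes the step-sizes of Zhan et al.

### 2.2 Task Selection with Repeated Scans

**Definition 2.** An *$(R,L,N)$-method* proceeds in rounds $0,\dots,R$. In each round it chooses a coreset of at most $L$ tasks and adaptively queries these tasks. Each round except the last ends with a *scan*, which queries all $M$ tasks at one point. The last round ends with an output. The total number of query, scan and output points is at most $N$, where $N\ge R+2$.

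The method may be randomized, remembers everything, and may replace its whole coreset in every round. In the lower bounds, a query reveals the task on the entire ball of radius $\xi/\psi$ around the query point. For small $\epsilon$, this covers the zeroth-order estimates and inner steps of Zhan et al., whose algorithm has $R=1$. In the upper bounds, a query only returns the exact gradient.

### 2.3 Re-Selection Algorithms

For weights with $\sum_i\gamma_i=1$ and $\|\gamma\|_1\le3$, the routine $\texttt{Train}(\gamma)$ runs gradient ascent on $\sum_i\gamma_iJ_i$ from $\theta_0$ until the gradient norm is at most $\epsilon$. This objective is $3\psi$-smooth and within $3\Delta$ of $J_1$. Hence $\mathcal O(I)$ steps suffice, where $I=1+\psi\Delta/\epsilon^2$.

A scan at $\theta$ reveals $\ell_\theta(j,i)=\|\nabla J_j(\theta)-\nabla J_i(\theta)\|$. Algorithm 1 keeps the largest distance $\hat\xi(j,i)$ seen so far. We write $\hat\xi(j,\mathcal S)=\min_{i\in\mathcal S}\hat\xi(j,i)$.

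> **Algorithm 1: Re-selection with small coresets**
>
> 1. Set $\mathcal S=\{1\}$ and $\hat\xi\equiv0$.
> 2. While $\frac1M\sum_j\hat\xi(j,\mathcal S)>6\epsilon$, add to $\mathcal S$ a task drawn with probability proportional to $\hat\xi(j,\mathcal S)$. Abort if $|\mathcal S|>13k$.
> 3. Let $t_j$ be the least element of $\{\epsilon,2\epsilon,4\epsilon,\dots\}$ that is at least $\hat\xi(j,\mathcal S)$. Set $V_j=\{i\in\mathcal S:\hat\xi(j,i)\le t_j\}$ and $\gamma_i=\frac1M\sum_j\mathbf 1\{i\in V_j\}/|V_j|$.
> 4. Scan at $\theta=\texttt{Train}(\gamma)$. If $\|\nabla J(\theta)\|\le15\epsilon$, return $\theta$.
> 5. Set $\hat\xi\leftarrow\max(\hat\xi,\ell_\theta)$ and go to step 2.

Algorithm 2 spends half of its budget on a uniform sample. The other half holds representatives that serve as control variates, so its weights may be negative. We write $\delta_i$ for the point mass at task $i$.

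> **Algorithm 2: Re-selection with large coresets**
>
> 1. Let $P$ be uniform on the pool, let $\hat P$ be the empirical law of $\lfloor L/2\rfloor$ independent draws from $P$, and let $\mu=(P+\hat P)/2$. Set $H=2\log(2L)+3$, $\kappa=L/(200H)$, and $\pi_j=\delta_1$ for every $j$.
> 2. For $r=1,\dots,R$:
>    - Set $\gamma=\hat P+\sum_j(P(j)-\hat P(j))\pi_j$ and scan at $\theta_r=\texttt{Train}(\gamma)$.
>    - For each $j$, record $h_j^r=\sum_i\pi_j(i)\ell_{\theta_r}(j,i)/\xi$. Multiply $\pi_j(i)$ by $e^{-\ell_{\theta_r}(j,i)/\xi}$ and renormalize $\pi_j$.
>    - Mark each task $j$ independently with probability $1-e^{-\kappa\mu(j)h_j^r}$. Abort if the total number of marks reaches $L/2$.
>    - For each task $i$ marked in this iteration, in turn, set $\pi_j\leftarrow(1-1/L)\pi_j+\delta_i/L$ for all $j$.
> 3. Return the $\theta_r$ with the smallest $\|\nabla J(\theta_r)\|$.

## 3 Theoretical Guarantees

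### 3.1 Lower Bounds

**Theorem 1** (Necessary scans). Let $\Delta\ge C\xi^2/\psi$, $M\ge C\xi^2/\epsilon^2$ and $d\ge C(R+1)\log N$, and fix an $(R,L,N)$-method. In each case below, there is a pool satisfying Assumptions 1 and 2 on which, with probability at least $2/3$, every point that the method queries, scans or outputs has $\|\nabla J\|>\epsilon$.

**(a)** If $R\le k-2$ and $\epsilon\le c\xi/(kL)$, the pool can be chosen with at most $k$ distinct tasks.

**(b)** The same holds if $L\ge k$ and
$$R+1\le c\min\Big\{\frac{k}{\log N},\ \frac{\xi^2}{L\epsilon^2}\Big\}.$$

**(c)** If the method is deterministic, $R+1\le c\xi/\epsilon$ and $M\ge CL\xi^2/\epsilon^2$, the pool can be chosen with $B_1\le \xi L(R+1)/M$.

The tasks are infinitely differentiable and satisfy $\|\nabla J_j\|\le\xi$.

**Task selection bias:** Take $k=L=3$ and $R=1$ in (a). A coreset with zero bias exists and fits the budget, yet any given one-scan method stays at gradient norm $\Omega(\xi)$ on some such pool. The bias in Theorem 1 of Zhan et al. is evaluated at a set defined through gradient estimates at $\theta_0$. Part (a) shows that no one-scan selection rule can replace this quantity by the best bias $B_L$. Part (c) shows that repeating a deterministic rule, such as greedy selection on exact gradients, is also expensive.

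**Proof idea:** The average reward is a chain, and each link is carried by its own group of tasks. A group looks like the rest of the pool until the previous link has been found. In (b), the chain has $R+1$ links. A coreset therefore contains about $L/(R+1)$ members of the next group, too few to detect a mean gradient much smaller than $\xi/\sqrt{L(R+1)}$. Each scan advances the method by only one link.

### 3.2 Small Coresets

**Theorem 2** (Sufficient scans). Suppose Assumptions 1 and 2 hold.

**(a)** If the pool has at most $k$ distinct tasks, a deterministic method with $L=k$ finds $\|\nabla J(\theta)\|\le\epsilon$ using at most $k-1$ scans.

**(b)** If $B_k\le\epsilon$, then with probability at least $2/3$, Algorithm 1 returns $\theta$ with $\|\nabla J(\theta)\|\le15\epsilon$. It trains on at most $13k$ tasks in total, and its number of scans is
$$R=\mathcal O\big(k\log(\xi/\epsilon)+k\log^2(2k)\big).$$

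Theorems 1(a) and 2(a) match exactly. Counting gradient evaluations in Theorem 2(b) gives the following.

**Corollary 1** (Sample complexity). Under the hypotheses of Theorem 2(b), Algorithm 1 evaluates $\mathcal O(R(M+kI))$ task gradients. For $k=\mathcal O(1)$ and $M\ge I$, this is $\mathcal O(M\log(2\xi/\epsilon))$, compared with $\mathcal O(MI)$ for gradient ascent on the whole pool.

Randomized re-selection thus recovers the reduction sought by Zhan et al., up to a logarithm, from the existence of a good coreset alone.

### 3.3 Large Coresets

**Theorem 3** (Trading tasks for scans). Suppose Assumptions 1 and 2 hold, $L\ge Ck\log^2(2k)$, $B_k\le\epsilon/\log L$, and
$$R:=\Big\lceil\frac\xi\epsilon\sqrt{\frac kL}\,\log L\Big\rceil\le k.$$
Then Algorithm 2 trains on at most $L$ tasks in total and, with probability at least $2/3$, returns $\theta$ with $\|\nabla J(\theta)\|\le C\epsilon$. If $B_k=0$, the condition on $L$ can be weakened to $L\ge Ck$.

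**Corollary 2** (Threshold). Consider pools with at most $k$ distinct tasks that satisfy Assumptions 1 and 2, with $\Delta=C\xi^2/\psi$ and arbitrary $M,d$. Let $L\ge Ck$, $N=\lceil(L\xi/\epsilon)^C\rceil$ and $\tau=Lk\epsilon^2/\xi^2$. The least number $R^\star$ of scans that guarantees $\|\nabla J\|\le\epsilon$ with probability $2/3$ satisfies
$$ck\min\Big\{\frac1{\log N},\frac1\tau\Big\}-1\ \le\ R^\star\ \le\ \min\Big\{k-1,\ 1+\frac{Ck\log L}{\sqrt\tau}\Big\}.$$

*Proof.* Combine Theorems 1(b) and 2(a) with Theorem 3 applied at accuracy $\epsilon/C$. ∎

**Discussion:** Up to logarithms, a larger coreset saves no scans until $\tau\approx1$, and it saves a polynomial factor in $\tau$ afterwards. The two bounds meet at $\tau\approx1$. So, again up to logarithms, the rate $(\xi/\epsilon)\sqrt{k/L}$ cannot be improved as a function of $\epsilon/\xi$ and the oversampling ratio $L/k$.

In particular, when $L$ is a large constant multiple of $k$, the hardest pools have $k\approx\xi/\epsilon$ and need $\widetilde\Theta(\xi/\epsilon)$ scans. Training on the whole pool uses $\mathcal O(\xi^2/\epsilon^2)$ scans. The saving that selection can guarantee for all $k$ is therefore quadratic.

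**Proof idea:** Each task learns to predict its own gradient from those of the representatives. For a task close to a representative, the cumulative prediction error is only $\mathcal O(\xi\log L)$. Cumulative errors are also nearly constant within each cluster. The sampling error $\sqrt{k/L}$ of the cluster weights is therefore paid once over the whole run, which yields the factor $1/R$.

## 4 Conclusions and Future Work

One scan cannot exploit task redundancy in the worst case. For $k$ distinct tasks, the required number is exactly $k-1$ at high accuracy. With polynomially many queries, it remains $\widetilde\Theta(k)$ until the coreset size reaches about $\xi^2/(k\epsilon^2)$.

We have not determined the rate far beyond this threshold, where our bounds are $k/\tau$ and $k/\sqrt\tau$ up to logarithms. We also do not claim that the logarithms are optimal. Finally, our lower bounds concern scans and not total samples: a method that keeps drawing fresh tasks corresponds to a large $L$.

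## 5 Appendix

**Roadmap:** Section 5.1 fixes notation and records two standard facts. Sections 5.2, 5.3 and 5.4 prove Theorems 1, 2 and 3.

### 5.1 Notation and Background Results

For the upper bounds, fix a set of at most $k$ centers attaining $B_k$. Let $\sigma(j)$ be a center nearest to $j$, with each center assigned to itself, and let $b_j=\xi_{j,\sigma(j)}$. A *cluster* is the set of tasks assigned to one center. The average of $b_j$ is $B_k$.

**Lemma 1** (Hoeffding). If $v$ is uniform on $\{\pm m^{-1/2}\}^m$ and $\|u\|\le1$, then $\Pr(\langle v,u\rangle\ge1/16)\le e^{-m/512}$.

**Lemma 2.** A loopless multigraph with $n\ge2$ vertices and at least $2n$ edges has a cycle of length at most $2\lceil\log_2n\rceil$. Two parallel edges count as a cycle.

*Proof.* Repeatedly delete vertices of degree at most two. This removes at most $2(n-1)$ edges, so a subgraph of minimum degree at least three remains. From any of its vertices there are more than $n$ non-backtracking walks of length $\lceil\log_2n\rceil$. Two of them have the same endpoint, and their union contains the required cycle. ∎

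### 5.2 Proof of Theorem 1 (Necessary Scans)

**Construction.** Set $T=R+1$, $\alpha=400\epsilon/\xi$ and $m=\lceil2048\log(10N^3)\rceil$. In each case of the theorem, $\alpha T\le1/2$ if $c$ is small enough. Write $\theta=(x_1,\dots,x_T)\in(\mathbb R^m)^T$, ignoring any further coordinates, and take $\theta_0=0$.

Let $\rho(x)=x/\sqrt{1+\|x\|^2}$. This map is 1-Lipschitz, and its second derivative is bounded by a universal constant. Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,1/8]$, equals $1$ on $[1/4,\infty)$, and has $G'\le10$.

Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put
$$q_t=\langle v_t,\rho(x_t)\rangle,\qquad G_t=G(q_t),\qquad G_0=1,\qquad W=\alpha\sum_{t=1}^T\Big(G_{t-1}-\sqrt{1+\|x_t\|^2}\Big).$$
A *blank* task has reward $W$. A task with *label* $(t,z)$, where $\|z\|=1$, has reward
$$W+G_{t-1}\langle z,\rho(x_t)\rangle.$$
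We call $t$ its *stage*. The pools below have average close to
$$F=W+\alpha\sum_{t=1}^TG_{t-1}q_t.$$

We have $\|\nabla W\|\le11\alpha\sqrt T\le11$, and the Hessian of $W$ is block diagonal. The term added to $W$ has absolute value at most $1$ and gradient norm at most $11$. Hence all task gradients have norm at most $22$. Assumptions 1 and 2 hold with heterogeneity $22$, gap $2$, and a universal smoothness constant $\psi_0$, which we may take to be at least $352$.

At the end, we multiply lengths by $\psi_0\xi/(22\psi)$ and gradients by $\xi/22$. This gives heterogeneity $\xi$, smoothness $\psi$ and gap $\mathcal O(\xi^2/\psi)$. In the present units, a query reveals at most a ball of radius $1/16$, and it suffices to prove $\|\nabla J\|\ge\alpha/16$.

**Lemma 3.** If $q_T<1/4$, then $\|\nabla F\|\ge3\alpha/32$.

*Proof.* Let $t$ be the first index with $q_t<1/4$, so that $G_{t-1}=1$. Write $\rho=\rho(x_t)$ and $s=\sqrt{1-\|\rho\|^2}$. Since $D\rho=s(I-\rho\rho^\top)$,
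$$\alpha^{-1}\nabla_{x_t}F=As(v_t-q_t\rho)-\rho.$$
Here $A=1+G'(q_t)(1+q_{t+1})\in[1,21]$, with $A=1$ if $t=T$.

If $s\ge1/2$, the inner product of this vector with $v_t$ is at least $(1-q_t^2)/2-q_t\ge7/32$. If $s<1/2$, its inner product with $\rho$ is
$$As^3q_t-(1-s^2)\le\tfrac{21}{32}-\tfrac34=-\tfrac3{32}.$$
Both test vectors have norm at most one. ∎

**The pools for (a) and (b).** Given the $v_t$, draw the $M$ tasks independently. A task has stage $t$ with probability $p$, for each $t\le T$, and is otherwise blank.

- In (a), $p=\alpha$, and a task of stage $t$ has $z=v_t$. There are at most $T+1\le k$ distinct tasks.
- In (b), $p=1/(2T)$. Set $\beta=2T\alpha\sqrt m$. A task of stage $t$ has $z=\pm e_a$ with probability $(1\pm\beta\sqrt m\,v_{t,a})/(2m)$, where $e_1,\dots,e_m$ is the standard basis.

In (b), a small enough $c$ ensures that
$$2Tm+1\le k\le L,\qquad \alpha^2LT\le1/4096.\tag{1}$$
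So there are at most $k$ distinct tasks. Also $\beta^2\le2\alpha^2LT\le1$, so the probabilities are valid.

In both cases, $\mathbb E[z\mathbf 1\{\text{stage}=t\}\mid v]=\alpha v_t$. Let $\zeta_t$ be the pool average of $z\mathbf 1\{\text{stage}=t\}$ minus $\alpha v_t$. Then $J-F=\sum_tG_{t-1}\langle\zeta_t,\rho(x_t)\rangle$, and
$$\sup_\theta\|\nabla J-\nabla F\|\le11\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2},\qquad \mathbb E\sum_t\|\zeta_t\|^2\le\frac1M.$$
By Markov's inequality and the assumption on $M$, with probability at least $0.9$,
$$\sup_\theta\|\nabla J-\nabla F\|\le\alpha/32.\tag{2}$$

**One stage per round.** Call a point *$r$-shallow* if $q_t<1/16$ for every $t>r$. On the ball of radius $1/16$ around such a point, $G_t=0$ for all $t>r$.

Define a *simulated run* as follows. In round $r$, including the scan that ends it, answer every query with $G_t$ replaced by $0$ for all $t>r$. Suppose that, for every $r$, all points of round $r$ in the simulated run are $r$-shallow. Then the real run is identical to it. Moreover, every point has $q_T<1/16$, because $r\le T-1$. Lemma 3 and (2) then give $\|\nabla J\|\ge\alpha/16$ at all these points. It remains to bound the probability that some point is not shallow.

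Let $\mathcal D_r$ consist of the method's random seed, the vectors $v_1,\dots,v_r$, and the identities and labels of all tasks of stage at most $r$. All simulated answers before round $r$ are determined by $\mathcal D_r$, and hence so is the coreset of round $r$.

For each member of this coreset not identified by $\mathcal D_r$, record its vector $z$ if its stage is $r+1$, and record $\varnothing$ otherwise. Call this list $Y$. Every point of round $r$, including its scan or output point, is a function of $(\mathcal D_r,Y)$.

Given $\mathcal D_r$, the vectors $v_{r+1},\dots,v_T$ are still independent and uniform. Given these as well, the at most $L$ entries of $Y$ are independent. Each differs from $\varnothing$ with probability $p'=p/(1-rp)\le2p$.

**Case (a).** With probability at least $1-2\alpha L$, all entries of $Y$ are $\varnothing$. The points computed from $\mathcal D_r$ and this constant list are independent of $v_{r+1},\dots,v_T$. Apply Lemma 1 and take a union bound over rounds, points and stages. The probability of a point that is not shallow is at most
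$$2\alpha LT+NT^2e^{-m/512}\le0.2.$$

**Case (b).** Condition on $\mathcal D_r$, and compare with the reference law obtained by setting $\beta=0$ in the distribution of $Y$. Under that law, $Y$ is independent of $v_{r+1},\dots,v_T$. The likelihood ratio has second moment at most
$$(1+p'\beta^2)^L\le e^{2p\beta^2L}=e^{4\alpha^2LTm}\le e^{m/1024},$$
by (1). By Cauchy–Schwarz and Lemma 1, a given point of round $r$ has $q_t\ge1/16$, for a given $t>r$, with probability at most
$$e^{m/2048}e^{-m/1024}=e^{-m/2048}.$$
The union bound gives $NT^2e^{-m/2048}\le0.1$.

In both cases the conclusion holds with probability at least $0.7$ over the pool and the seed. Averaging yields a fixed pool for which it holds with at least this probability.

**Case (c).** Define $F^{(r)}=W+\alpha\sum_{t\le r}G_{t-1}q_t$. These functions satisfy the same regularity bounds as the tasks above.

Fix $v$ and run the simulation. A task first selected in round $r$ answers as $F^{(r)}$ from then on, and a task not yet selected answers as $F$. This is consistent with earlier scans, because the truncations of $F$ and $F^{(r)}$ coincide in every round before $r$. Since the method is deterministic, the run defines a fixed pool for each $v$.

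The points of round $r$ depend only on $v_1,\dots,v_r$. By Lemma 1 and a union bound, some $v$ makes all of them $r$-shallow, for every $r$. In the resulting pool, at most $LT$ tasks differ from $F$. This gives the stated bound on $B_1$. It also gives $\|\nabla J-\nabla F\|\le22LT/M\le\alpha/32$, so Lemma 3 completes the proof. ∎

### 5.3 Proof of Theorem 2 (Sufficient Scans)

**Part (a).** Partition the pool according to the gradients seen in the scans so far, starting with a single class. Train on one member of each class, weighted by the relative size of its class, and scan at the resulting point.

If no class splits, the coreset gradient equals $\nabla J$ at that point, and we return it. Otherwise the number of classes grows. After at most $k-1$ such scans there are $k$ classes, each consisting of identical tasks. One more training run then succeeds without a scan.

**Part (b).** The function $\hat\xi$ is a pseudometric that increases over time and satisfies $\hat\xi(i,j)\le\xi_{i,j}$.

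*Step 1: the coreset size.* For a cluster $\mathcal C$, let $\bar b$ be the mean of $b_j$ over $\mathcal C$. Call $j\in\mathcal C$ *good* if $b_j\le2\bar b$. At least half of the members are good. Call $\mathcal C$ *covered* if $\mathcal S$ contains a good member.

Put $X_{\mathcal C}=\sum_{j\in\mathcal C}\hat\xi(j,\mathcal S)$. A covered cluster has $X_{\mathcal C}\le3|\mathcal C|\bar b$. For any cluster, let $D$ be the $\hat\xi$-distance from its center to $\mathcal S$. Then $X_{\mathcal C}\le|\mathcal C|(D+\bar b)$, and so
$$\sum_{j\in\mathcal C\text{ good}}\hat\xi(j,\mathcal S)\ge|\mathcal C|\Big(\frac D2-\bar b\Big)\ge\frac12X_{\mathcal C}-\frac32|\mathcal C|\bar b.$$
The right side is nonpositive for covered clusters. Writing $X=\sum_j\hat\xi(j,\mathcal S)$, the good members of uncovered clusters therefore contribute at least $X/2-3MB_k/2$ to $X$.

A draw is made only when $X>6M\epsilon\ge6MB_k$. Each draw thus covers a new cluster with conditional probability at least $1/4$. The expected number of draws is at most $4k$, so the algorithm aborts with probability at most $1/3$.

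The remaining steps are deterministic and apply to every finite prefix of the run. Since $t_j\le\epsilon+2\hat\xi(j,\mathcal S)$, every round satisfies
$$\frac1M\sum_jt_j\le13\epsilon.\tag{3}$$

*Step 2: rounds with a large jump.* For a round with scan point $\theta$, let $t_j^+$ be the radius computed from $\max(\hat\xi,\ell_\theta)$ and the same $\mathcal S$. Then $t_j^+\ge t_j$. Put $g=\lceil\log_2(13k)\rceil$ and $K=4g+1$. Call the round *large* if $\ell_\theta(j,i)>Kt_j^+$ for some $j$ and some $i\in V_j$.

In a large round, fix such $j$ and $i$, and put $t=t_j^+$. Choose $i'\in\mathcal S$ within distance $t$ of $j$ after the update. By the triangle inequality,
$$\hat\xi(i,i')\le2t\ \text{ before the scan},\qquad \hat\xi(i,i')>4gt\ \text{ after it}.$$
Record the edge $\{i,i'\}$ at scale $t$.

The edges recorded at one scale contain no cycle of length at most $2g$. Indeed, consider the moment just after the earliest edge of such a cycle was recorded. That edge has length greater than $4gt$. Each of the others has length at most $2t$, since $\hat\xi$ only increases. This contradicts the triangle inequality.

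By Lemma 2, each scale has fewer than $26k$ edges. All scales are dyadic multiples of $\epsilon$ in $[\epsilon,\xi]$. Hence at most $26k(1+\log_2(\xi/\epsilon))$ rounds are large.

*Step 3: the other rounds.* An *epoch* is a maximal sequence of rounds with the same $\mathcal S$. There are at most $13k$ epochs. Let $f_j$ be the fraction of $i\in V_j$ with $\ell_\theta(j,i)>t_j$.

Consider a round that is neither large nor the last of its epoch. The algorithm did not stop there, so by (3),
$$15\epsilon<\|\nabla J(\theta)\|\le\epsilon+\frac1M\sum_j\frac1{|V_j|}\sum_{i\in V_j}\ell_\theta(j,i)\le14\epsilon+\frac KM\sum_jf_jt_j^+.\tag{4}$$

Fix $j$ and an epoch, and sum $f_jt_j^+$ over all rounds of the epoch except the last. In these rounds, $t_j^+$ is the radius of the next round. Fix a value $t$.

- At most one round has $t_j<t_j^+=t$, and it contributes at most $t$.
- In a round with $t_j=t_j^+=t$, the set $V_j$ shrinks by the factor $1-f_j$ and remains nonempty. The values $f_j$ in these rounds therefore sum to at most $\log(13k)$.

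Summing over dyadic $t$, the total is at most $2(1+\log(13k))$ times the radius of $j$ in the last round of the epoch. By (3), its average over $j$ is at most $26\epsilon(1+\log(13k))$.

By (4), each round under consideration contributes more than $\epsilon/K$ to this average. So each epoch contains at most $1+26K(1+\log(13k))$ rounds that are not large. Together with Step 2, this gives the stated bound on $R$. ∎

### 5.4 Proof of Theorem 3 (Trading Tasks for Scans)

Rescale so that $\xi=1$, and write $B=B_k$. The hypotheses give $RB\le2$. The coreset contains $\lfloor L/2\rfloor$ sampled tasks, task $1$, and fewer than $L/2$ marked tasks, so its size is at most $L$. After an abort, set all later $h_j^r$ to zero. We write $\mu(f)=\sum_j\mu(j)f_j$, and similarly for $P$ and $\hat P$. Note that $\mathbb E\mu(b)=B$.

*Step 1: loss before a mark.* Divide each cluster into groups according to whether $Rb_j\le1$ or $2^{a-1}<Rb_j\le2^a$, for $1\le a\le\lceil\log_2R\rceil$. The number of nonempty groups is $k'\le3k\log(2k)$, and $k'\le k$ if $B=0$. In either case, the assumption on $L$ gives
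$$k'/L\le\min\{1/50,\ \sqrt{k/L}\}.\tag{5}$$

Let $r(j)$ be the first iteration in which a member of the group of $j$ is marked, with $r(j)=\infty$ if there is none. Put $y_j=\sum_{r<r(j)}h_j^r$.

For one group, let $a_r$ be the sum of $\mu(j)h_j^r$ over its members. Given the past, the group receives no mark in iteration $r$ with probability $e^{-\kappa a_r}$. Since $a_re^{-\kappa a_r}\le(1-e^{-\kappa a_r})/\kappa$, its expected contribution to $\mu(y)$ in iteration $r$ is at most $1/\kappa$ times the probability that its first mark occurs then. Summing over iterations and groups,
$$\mathbb E\mu(y)\le k'/\kappa.\tag{6}$$

*Step 2: loss after a mark.* Let $i$ be a member of the group of $j$ marked in iteration $r(j)$. Then $R\xi_{i,j}\le R(b_i+b_j)\le1+3Rb_j$.

Just after $i$ is inserted, $\pi_j(i)\ge1/L$. All later insertions together reduce this probability by a factor of at most $2$, because $(1-1/L)^{L/2}\ge1/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, each later scan multiplies it by at least $\exp(h_j^r/2-\xi_{i,j})$.

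The probability never exceeds one, and iteration $r(j)$ itself has $h_j^r\le1$. Therefore
$$\sum_{r\ge r(j)}h_j^r\le1+2\log(2L)+2R\xi_{i,j}\le H+6Rb_j.\tag{7}$$
By (5), (6) and (7), the expected number of marks is at most $k'+\kappa(H+6RB)\le L/25$. The algorithm thus aborts with probability at most $2/25$.

*Step 3: tasks in a cluster have similar residuals.* Suppose there is no abort. Let $g_j^r=\nabla J_j(\theta_r)$, and let $\pi_j^r$ be the distribution used for training in iteration $r$. Define the residual
$$\omega_j^r=g_j^r-\sum_i\pi_j^r(i)g_i^r,\qquad\text{so that}\quad\|\omega_j^r\|\le h_j^r.$$

Suppose $Rb_j\le1$, and let $o=\sigma(j)$. Then $j$ and $o$ lie in the same group, and $\pi_j$ and $\pi_o$ have the same support. Consider the ratios $\pi_j(i)/\pi_o(i)$ on this support.

The number $1$ always lies between the smallest and the largest ratio. A scan multiplies the quotient of these two extremes by at most $e^{2b_j}$, since $|\ell_\theta(j,i)-\ell_\theta(o,i)|\le b_j$. An insertion either moves one ratio toward $1$ or creates a ratio equal to $1$. Hence
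$$|\pi_j^r(i)-\pi_o^r(i)|\le(e^{2Rb_j}-1)\pi_o^r(i)\le7Rb_j\,\pi_o^r(i).$$
The identity
$$\omega_j^r-\omega_o^r=g_j^r-g_o^r+\sum_i\big(\pi_j^r(i)-\pi_o^r(i)\big)(g_o^r-g_i^r)$$
then gives
$$\|\omega_j^r-\omega_o^r\|\le b_j+7Rb_jh_o^r.\tag{8}$$

*Step 4: summing over iterations.* By the definition of $\gamma$, the difference between the pool gradient and the coreset gradient at $\theta_r$ is $E_r=(P-\hat P)(\omega^r)$. Choose unit vectors $u_r$ with $\langle u_r,E_r\rangle=\|E_r\|$. For each task $j$ and each center $o$, put
$$Z_j=\sum_{r=1}^R\langle u_r,\omega_j^r\rangle,\qquad \bar Z_o=\sum_{r\ge r(o)}\langle u_r,\omega_o^r\rangle.$$
By (7), $|\bar Z_o|\le H$. We claim that every task satisfies
$$|Z_j-\bar Z_{\sigma(j)}|\le y_j+8HRb_j.$$
If $Rb_j\le1$, this follows from (7) and (8), because $r(j)=r(\sigma(j))$. If $Rb_j>1$, then (7) bounds the left side by $y_j+2H+6Rb_j$, which is enough.

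Let $w$ and $\hat w$ be the vectors of cluster masses under $P$ and $\hat P$. We obtain the pathwise bound
$$\sum_{r=1}^R\|E_r\|=(P-\hat P)(Z)\le H\|w-\hat w\|_1+2\mu(y)+16HR\mu(b).\tag{9}$$
It holds however the points $\theta_r$ depend on the sample.

By Cauchy–Schwarz, $\mathbb E\|w-\hat w\|_1\le\sqrt{k/\lfloor L/2\rfloor}$. Together with (5) and (6), this shows that the right side of (9) has expectation
$$\mathcal O\big(H\sqrt{k/L}+HRB\big)=\mathcal O(R\epsilon).$$
By Markov's inequality, with probability at least $0.9-2/25>2/3$, there is no abort and some iteration has $\|E_r\|=\mathcal O(\epsilon)$. In that iteration, $\|\nabla J(\theta_r)\|\le\epsilon+\|E_r\|=\mathcal O(\epsilon)$. ∎
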